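# Recognizing the sign condition for strong duality in quadratic problems with separable constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** A nonconvex quadratic problem with separable quadratic constraints has an exact semidefinite relaxation if its objective is a $Z$-matrix in coordinates that make the constraints diagonal. Such coordinates are far from unique, and we ask whether suitable ones can be found efficiently. For at most two variables per constraint, we characterize their existence and find them in polynomial time, for ellipses and hyperbolas alike, whenever the dual problem is strictly feasible. Without this regularity the question is NP-complete. With three variables per constraint it is complete for the existential theory of the reals, even if all constraints are unit balls. In that case it stays NP-hard under a constant tolerance, and the coordinates can be forced to involve any prescribed real algebraic number.

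## 1 Introduction

Quadratically constrained quadratic problems (QCQPs) are NP-hard in general, so it is useful to identify instances that a convex relaxation solves exactly. We consider separable constraints, where the variables are divided into blocks and each block has one constraint. Zazo and Zazo [1] diagonalize these constraints by a change of variables in each block. They prove strong duality when the transformed objective is, up to signs of the variables, a $Z$-matrix.

Their test uses one diagonalization, taken from a spectral decomposition, but their argument works for any other. A ball, for instance, is diagonal in every orthonormal basis, and the test may fail in one basis and succeed in another. We study whether the test succeeds in *some* basis.

Sign conditions for exact relaxations go back to Zhang [2] and Kim and Kojima [3]. Reference [4] expresses them through the cycles of a graph, and recent developments appear in [5, 6]. These conditions are checked in given coordinates, allowing only changes of sign. The search for coordinates has been studied for the stronger requirement of simultaneous diagonalization [7].

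Our question is also related to common invariant cones. Families of $2\times2$ matrices acting on a single plane are analyzed in [8], and the general problem is undecidable [9]; see also [10]. In our setting every block has its own cone, which must be an orthant. Fitting given vectors into an orthant of unbounded dimension amounts to completely positive factorization, which is NP-hard [11]. This gives no information about small blocks.

The closest analogue comes from quantum physics, where one seeks local rotations that make the off-diagonal entries of a Hamiltonian nonpositive. That problem is NP-hard [12, 13] and has a tractable special case [13]. The rotations there act on factors of a tensor product, whereas ours act on summands of a direct sum. We know of no earlier study of the question for QCQPs.

Our contribution is the following classification for nondegenerate constraints.

| Block sizes | Further requirement | Complexity |
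|---|---|---|
| at most 2 | strictly feasible dual | polynomial time (Theorem 3) |
| at most 2 | none | NP-complete (Theorem 2) |
| at most $k$, for any $k\ge3$ | none, or unit balls only | $\exists\mathbb R$-complete (Theorem 4) |

The first row extends the cycle test from changes of sign to continuous changes of basis. The last row shows that no efficient test covers larger blocks unless P = NP. Our algorithm borrows the use of cycles and bisection from methods for linear inequalities in two variables [14, 15]. Encoding arithmetic by projective maps is an idea of von Staudt, familiar from Mnëv's universality theorem [16].

Section 2 states the problem and translates it into one about cones. Section 3 analyzes blocks of size two, Section 4 gives the algorithm, and Section 5 treats blocks of size three. The longer proofs are in Appendices A, B and C.

### 1.1 Notation

A symmetric matrix is a $Z$-matrix if its off-diagonal entries are nonpositive. The symbol $\unlhd$ stands for $\le$ or $=$. An *orthant* is the cone generated by an orthogonal basis. We call it a quadrant in dimension two and an octant in dimension three. Orthants are self-dual. A Möbius map is a nonconstant function $t\mapsto(\alpha t+\beta)/(\gamma t+\omega)$.

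Input data are rational, and running times refer to the Turing model. An algebraic number is *short* if its minimal polynomial has bounded degree and polynomial bit size. Arithmetic and comparisons on a bounded number of short numbers take polynomial time. Short numbers are at most $2^{\mathrm{poly}}$ in absolute value, and distinct ones differ by at least $2^{-\mathrm{poly}}$.

The class $\exists\mathbb R$ consists of the problems that reduce in polynomial time to the real solvability of polynomial equations and inequalities. It contains NP.

## 2 Problem formulation

Let $\mathbf x=(x_1,\dots,x_N)$ with $x_i\in\mathbb R^{n_i}$. We consider

$$
\min_{\mathbf x}\ \mathbf x^TA\mathbf x+2b^T\mathbf x
\qquad\text{s.t.}\qquad x_i^TG_ix_i+c_i\unlhd0,\quad i=1,\dots,N. \tag{QP}
$$

The matrix $A$ is symmetric with blocks $A_{ij}$, and $b$ has blocks $b_i$. Throughout the paper, each $G_i$ is symmetric and nonsingular. Linear terms in the constraints can therefore be removed by a unique translation, and we have omitted them.

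**Definition 1.** A *$Z$-basis* is a real nonsingular matrix $P=\operatorname{diag}[P_1,\dots,P_N]$ such that every $P_i^TG_iP_i$ is diagonal, $P^TAP$ is a $Z$-matrix, and $P^Tb\le0$. The *recognition problem* asks whether a $Z$-basis exists.

This is the condition of [1, Section 3.1] with the diagonalization left free. The sign matrix used there is absorbed in $P$. We recall why the condition matters.

**Proposition 1** ([1–3]). *If a $Z$-basis exists, the semidefinite relaxation of* (QP) *has the same value as* (QP), *for every choice of the $c_i$.*

*Proof.* Work in the $Z$-basis. Let $(\mathbf x,X)$, with $X\succeq\mathbf x\mathbf x^T$, be feasible for the relaxation, and put $y_j=\sqrt{X_{jj}}$. Then $y$ is feasible for (QP). Its cost is no larger, because $y_jy_k\ge X_{jk}$ and $y_j\ge\mathbf x_j$. ∎

The choice of basis already matters for two discs. Take $b=0$ and

$$
A=\begin{pmatrix}D&-I\\-I&-D\end{pmatrix},\qquad D=\begin{pmatrix}1&1\\1&0\end{pmatrix}.
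$$

The nonzero off-diagonal entries form a cycle of length four with negative product, so no change of signs gives a $Z$-matrix. Using the eigenvectors of $D$ in both blocks does give one.

Our algorithm needs the following regularity.

**Assumption 1.** For every $i$ there is $\lambda_i\in\mathbb R$ with $A_{ii}+\lambda_iG_i\succ0$.

This is automatic for definite $G_i$. It also holds whenever some Lagrangian of (QP) is strictly convex, which is what we mean by a strictly feasible dual. That hypothesis is used in [1, Section 4] to obtain existence of solutions.

### 2.1 Cone formulation

Suppose that all $G_i$ are definite. Their signs do not affect Definition 1, so take $G_i\succ0$. Let $V_i=\mathbb R^{n_i}$ with inner product $\langle u,v\rangle=u^TG_iv$.

We represent the linear term by an extra block $V_0=\mathbb R$, with $G_0=1$, $A_{00}=0$ and $A_{i0}=A_{0i}^T=b_i$. Choose a rational $\mu$ with $\mu G_i\succ A_{ii}$ for all $i$, and define the *couplings*

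$$
B_{ij}=-G_i^{-1}A_{ij}\quad(i\ne j),\qquad B_{ii}=\mu I-G_i^{-1}A_{ii}.
$$

The adjoint of $B_{ij}:V_j\to V_i$ is $B_{ji}$. A family of cones $K_i\subset V_i$ is *invariant* if $B_{ij}K_j\subset K_i$ for all $i,j$.

**Lemma 1.** *A $Z$-basis exists if and only if there is an invariant family of orthants.*

*Proof.* Negating all cones if necessary, we may take $K_0=\mathbb R_+$. Identify the columns of $P_i$ with the generators of $K_i$. By self-duality, invariance means $\langle u,B_{ij}v\rangle\ge0$ for all generators $u$ of $K_i$ and $v$ of $K_j$. If $i=j$ and $u=v$, this holds by the choice of $\mu$. In every other case it reads $u^TA_{ij}v\le0$. ∎

## 3 Analysis of the sign condition for blocks of size two

In this section $n_i\le2$ for all $i$. For definite blocks we proceed in three steps. We find lines that every invariant orthant must meet, generate the smallest invariant cones from them, and enlarge these cones to orthants. We then show that, under Assumption 1, indefinite blocks reduce to scalar ones.

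### 3.1 $G_i$ definite

Suppose that $B_{ij}\ne0$ and that the largest eigenvalue of $B_{ji}B_{ij}$ is simple. We call its eigenspace the *principal line* of $B_{ij}$. The map $B_{ij}$ sends this line onto the principal line of $B_{ji}$. A nonzero coupling without a principal line is a similarity between two planes.

The next lemma provides the enlargement step. We call a nonzero closed convex cone *acute* if any two of its elements have a nonnegative inner product. Here this means a ray or a sector of angle at most $\pi/2$.

**Lemma 2.** *Let $(C_i)$ be an invariant family of acute cones. Suppose that every principal line in $V_i$ contains a nonzero point of $C_i$. Then the orthants $K_i$ having the same bisectors as the $C_i$ form an invariant family.*

*Proof.* See Appendix A. ∎

On the principal line of each $B_{ij}$ that has one, choose a nonzero vector $s_{ij}\in V_j$, called a *seed*. Only its orientation will matter. A *walk* from $j$ to $i$ is a product $W=B_{ii_k}\cdots B_{i_1j}$ of couplings of rank two. The identity counts as a walk. The adjoint of a walk is again a walk.

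We first dispose of the blocks that no walk joins to a seed. They form whole connected components of the graph of nonzero couplings, and all their nonzero couplings are similarities. In such a component, the quadrant $K$ of one root block determines the others along a spanning tree. Each coupling then gives a similarity $W$ of the root plane that must satisfy $WK=K$.

Such a $W$ must be a positive multiple of the identity or of the reflection in the bisector of $K$. If every $W$ is scalar, it suffices to test one arbitrary quadrant. Otherwise a nonscalar $W$ determines the only candidate, up to sign, through its eigenline with positive eigenvalue. These components can thus be decided directly and removed.

**Theorem 1.** *Suppose that all blocks are definite, have size at most two, and are joined by walks to seeds. A $Z$-basis exists if and only if the seeds can be oriented so that*

$$
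\langle s_{ji},B_{ij}s_{ij}\rangle>0\quad\text{for every seed }s_{ij}, \tag{1}
$$

$$
\langle s',Ws\rangle\ge0\quad\text{for all seeds }s,s'\text{ and all walks }W\text{ between their blocks}. \tag{2}
$$

*For any such orientation, let $C_i$ be the closed convex cone generated by the vectors $Ws\in V_i$. Then $(C_i)$ satisfies the hypotheses of Lemma 2.*

*Proof.* Let $(K_i)$ be invariant orthants. In the basis generating $K_j$, the matrix of $B_{ji}B_{ij}$ is nonnegative. By the Perron–Frobenius theorem, we can choose $s_{ij}\in K_j$. Invariance and self-duality now give (1) and (2).

Conversely, assume (1) and (2). Each $C_i$ is nonzero, and it is acute because

$$
\langle W's',Ws\rangle=\langle s',(W')^*Ws\rangle\ge0 .
$$

The family is invariant under couplings of rank two by construction. A coupling of rank one has the form $B_{ij}x=\beta\langle s_{ij},x\rangle s_{ji}$, where $\beta>0$ by (1). It maps $C_j$ into the ray of $s_{ji}$. Lemmas 2 and 1 complete the proof. ∎

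For scalar blocks, Theorem 1 is the usual balance condition on a signed graph. For planar blocks, (2) consists of infinitely many inequalities, which we handle in Section 4.

### 3.2 $G_i$ indefinite

**Lemma 3.** *Suppose that Assumption 1 holds and that $G_i$ is indefinite of size two. Then $G_i^{-1}A_{ii}$ has two distinct real eigenvalues. If a $Z$-basis exists, there is one in which the columns of every such $P_i$ are eigenvectors of $G_i^{-1}A_{ii}$.*

*Proof.* See Appendix A. ∎

Only the signs of these two eigenvectors remain to be chosen, so the block can be replaced by two scalar blocks. This reduction depends on Assumption 1, as the next result shows.

**Theorem 2.** *Without Assumption 1, the recognition problem for blocks of size at most two is NP-complete.*

*Proof.* See Appendix A. ∎

## 4 Algorithms

We describe the computation for an instance that has a $Z$-basis. A final check will take care of the other instances.

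First, split the indefinite blocks by Lemma 3 and remove the components without seeds. All couplings and seeds then have short entries. Couplings of rank two remain rational, since they join definite blocks of the original problem.

### 4.1 Orientation of the seeds

Fix a seed $s$. Starting from $s$, repeatedly apply couplings of rank two to the vectors already kept. Keep a new vector only if it is independent of those kept in its block. At most two vectors are kept per block, so this takes polynomial time. In each block, the vectors kept span all the vectors $Ws$.

For each pair $s,s'$ we can therefore find a walk with $\langle s',Ws\rangle\ne0$, or conclude that none exists. Such a walk prescribes the relative orientation of $s$ and $s'$ through (2). Condition (1) prescribes further relative orientations. We solve these equations by propagation.

Any two solutions differ by reversing whole connected components of the graph of equations. Such a reversal preserves (1) and (2), since all products in (2) between different components vanish. Hence the computed orientation satisfies both conditions.

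### 4.2 Computation of the cones

Call a block *solid* if $C_i$ has dimension two. The vectors found above identify the solid blocks and give the ray $C_i$ in every other block. A coupling of rank two has either both ends solid or neither.

In each solid block choose a rational $w_i$ of polynomial size in the interior of $C_i$. It suffices to take it strictly between two independent vectors already found. A *state* is a pair $a=(i,\sigma)$, with $i$ solid and $\sigma=\pm1$. It carries the coordinate

$$
x\longmapsto\sigma\,\frac{\det(w_i,x)}{\langle w_i,x\rangle}.
$$

The image of $C_i\setminus\{0\}$ is a compact interval $I_a$ with $0$ in its interior. The numbers $\max I_a$ determine the cones.

Each coupling $B_{ij}$ of rank two between solid blocks gives arcs

$$
(j,\sigma)\longrightarrow(i,\sigma\operatorname{sign}\det B_{ij}).
$$

In the coordinates above, an arc acts as an increasing Möbius map with rational coefficients, which sends its source interval into its target interval. A *route* is a sequence of consecutive arcs, possibly empty, and we identify it with the composed map. Let $M$ be the number of states.

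For a closed route $f$ at $a$, put $\varphi(f)=0$ if $f(0)\le0$. Otherwise let $\varphi(f)$ be the smallest positive fixed point of $f$, which exists in $I_a$ because $f(I_a)\subset I_a$. Define $z_a\in I_a$ as the largest of $0$, the coordinates of the seeds in the block of $a$, and the numbers $\varphi(f)$ for closed routes at $a$ of length at most $M$.

**Lemma 4.** *For every state $a$,*

$$
\max I_a=\max\{f(z_{a'}): f\text{ is a route of length less than }M\text{ from some }a'\text{ to }a\}. \tag{3}
$$

**Lemma 5.** *The numbers $z_a$ are short and can be computed exactly in polynomial time.*

*Proofs.* See Appendix B. ∎

The steps are collected below.

**Algorithm 1** (search for a $Z$-basis).

1. Split the indefinite blocks, and decide the components without seeds.
2. Orient the seeds as in Section 4.1.
3. Compute the numbers $z_a$ by Lemma 5.
4. Evaluate (3) by $M-1$ rounds of the Bellman–Ford recursion, which gives the cones $C_i$.
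5. Form the orthants $K_i$ with the same bisectors. If they are invariant, return the corresponding basis. Otherwise, or if an earlier step failed, report that no $Z$-basis exists.

We can now state the main positive result.

**Theorem 3.** *Suppose that $n_i\le2$ for all $i$ and that Assumption 1 holds. One can decide in polynomial time whether a $Z$-basis exists and, if so, compute one with short entries.*

*Proof.* Suppose that a $Z$-basis exists. Steps 1–3 are correct and take polynomial time by the preceding discussion. Step 4 is correct because the arcs are increasing on the intervals $I_a$. Each number it handles is the image of one $z_a$ under fewer than $M$ arcs, and is therefore short. By Theorem 1 and Lemma 2, step 5 succeeds. Each of its checks involves a bounded number of short numbers.

On an arbitrary instance, stop the computation if it exceeds this polynomial time bound. The check in step 5 ensures that any basis returned is a $Z$-basis. ∎

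## 5 Blocks of size three

In this section $G_i=I$, so the constraints may be taken to be unit balls or unit spheres.

A *network* consists of unknown orthants in $\mathbb R^2$ or $\mathbb R^3$, subject to conditions $BK\subset K'$ and $v\in K$ with rational $B$ and $v$. Every network gives an instance of the recognition problem with $A_{ii}=0$. The first kind of condition is imposed by an off-diagonal block $-B$, and the second by a linear term $-v$.

To keep different conditions in different entries of $A$ and $b$, we place each condition on fresh copies of its unknowns. A block $-I$ ties a copy to its original, since an inclusion between self-dual cones of the same space is an equality.

We store a number $t$ in the quadrant

$$
Q(t)=\operatorname{cone}\{(1,t),(-t,1)\}.
$$

For rational $\rho\in(0,1)$, the conditions $(1,\rho),(\rho,1)\in K$ say exactly that $K=Q(t)$ with $|t|\le\rho$. A rational constant is imposed by requiring $K$ to contain both generators.

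A relation among $t_1,\dots,t_k$ is *expressible* if there is a network with $k$ distinguished quadrants such that, for all sufficiently small $t_j$, the assignment $Q(t_1),\dots,Q(t_k)$ extends to a solution exactly when the relation holds.

Conjunctions of expressible relations are expressible. We may also substitute a continuous function that vanishes at the origin and has an expressible graph. To do so, store its value in an auxiliary quadrant, confined to a range in which both networks are valid.

**Lemma 6.** *Let $\kappa=16/15$ and $\psi(t)=t/(1+\kappa t)$. The following relations are expressible:*

$$
t'=-t,\qquad t'=\psi(t),\qquad t''=\frac{t+t'}{1-tt'} .
$$

The last relation is addition of angles. Together with $\psi$, it yields ordinary arithmetic in a suitable coordinate.

**Lemma 7.** *There are rational constants $\rho,\delta>0$ with the following property. If $Q(t)$ is assigned the value $t/(\rho-t)$, then the relations $z=x+y$ and $z=xy/\delta$ between values are expressible.*

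*Proofs.* See Appendix C. ∎

**Theorem 4.** *The recognition problem is $\exists\mathbb R$-complete. It remains so when $G_i=I$, $n_i\le3$, and the entries of $A$ and $b$ belong to a fixed finite set. Within this class the following also hold.*

*(a) For every real algebraic number $\alpha$, there is an instance that has a $Z$-basis, and in which the entries of every $Z$-basis generate a field containing $\alpha$.*

*(b) For some constant $\varepsilon_0>0$, it is NP-hard to distinguish instances with a $Z$-basis from instances in which every block-diagonal orthogonal $P$ leaves an entry larger than $\varepsilon_0$ in $P^Tb$ or off the diagonal of $P^TAP$.*

*Proof.* See Appendix C. ∎

Bounding the number of constraints instead of their size does not help.

**Corollary 1.** *The recognition problem is $\exists\mathbb R$-complete for three ball constraints of unbounded dimension.*

*Proof.* Take $(A,b)$ from Theorem 4, and let $D=\operatorname{diag}[I_{n_1},2I_{n_2},\dots,NI_{n_N}]$. Form an instance with diagonal blocks $A,D,-D$, off-diagonal blocks $-I$, and linear term $(b,0,0)$.

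The three orthants of a $Z$-basis must coincide. Both $D$ and $-D$ are $Z$-matrices in their common basis exactly when that basis consists of eigenvectors of $D$. This means that it respects the original blocks. The remaining conditions say that it is a $Z$-basis for $(A,b)$. ∎

**Remark.** With one ball constraint a $Z$-basis always exists: diagonalize $A$ and choose signs. We do not settle the case of two balls of unbounded dimension, and Theorem 3 does not cover singular $G_i$.

## Appendix A. Proofs of Section 3

*Proof of Lemma 2.* Use orthonormal coordinates in which the bisector of each $C_i$ is the positive first axis. Regard a scalar block as a plane by padding its couplings with zeros. Then $C_i$ is generated by $(1,\pm a_i)$ for some $a_i\in[0,1]$, and its dual cone contains $(a_i,\pm1)$.

Fix $B=B_{ij}=(\beta_{kl})$ and signs $\sigma,\tau$. Invariance under $B$ and under its adjoint gives, respectively,

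$$
\langle(a_i,\tau),B(1,\sigma a_j)\rangle\ge0,\qquad
\langle(1,\tau a_i),B(a_j,\sigma)\rangle\ge0 .
$$

Add these inequalities, and repeat with $(-\sigma,-\tau)$. We obtain

$$
(a_i+a_j)(\beta_{11}+\sigma\tau\beta_{22})\ge(1+a_ia_j)\,|\sigma\beta_{12}+\tau\beta_{21}|. \tag{4}
$$

We claim that

$$
\beta_{11}+\sigma\tau\beta_{22}\ge|\sigma\beta_{12}+\tau\beta_{21}|. \tag{5}
$$

If $a_i+a_j>0$, this follows from (4) and $1+a_ia_j\ge a_i+a_j$.

If $a_i=a_j=0$, then (4) gives $\beta_{12}=\beta_{21}=0$, and invariance gives $\beta_{11}\ge0$. Moreover $|\beta_{22}|\le\beta_{11}$, since otherwise the second axis would be a principal line that meets $C_j$ only at zero. Thus (5) holds in this case too.

By (5), $\langle(1,\tau),B(1,\sigma)\rangle\ge0$ for all signs. This says that $BK_j\subset K_i$, also after the padding is removed. ∎

The next two proofs use a common description of hyperbolic blocks. Suppose that $G_i$ is a multiple of $\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$. Two independent $G_i$-orthogonal vectors have the form $(\alpha,\beta)$ and $\lambda(\alpha,-\beta)$, with $\alpha\beta\lambda\ne0$. After positive scaling they are

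$$
\ell+t\ell^\perp,\quad\ell-t\ell^\perp,\qquad\ell\in\{\pm e_1,\pm e_2\},\quad t>0, \tag{6}
$$

where $\ell^\perp$ is a unit vector on the other axis. Conversely, every pair (6) is independent and $G_i$-orthogonal.

*Proof of Lemma 3.* Choose coordinates in which $G_i$ has the form just described. By Assumption 1, the diagonal entries of $A_{ii}$ are positive. Rescaling the axes gives $A_{ii}=I+\nu G_i$ for some $\nu$. The matrix $G_i^{-1}A_{ii}$ then has distinct eigenvalues, with eigenvectors $(1,\pm1)$.

For the columns (6), the off-diagonal entry of $P_i^TA_{ii}P_i$ is $1-t^2$. A $Z$-basis therefore has $t\ge1$, so the eigenvectors $\ell\pm\ell^\perp$ are nonnegative combinations of its columns. Replacing the columns by these eigenvectors preserves the inequalities involving other blocks and $b$, and makes the internal off-diagonal entry zero. Repeat this for every indefinite block. ∎

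*Proof of Theorem 2.* **Hardness.** We reduce from graph 4-colorability [18]. Create a block with $G_i=\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$ for every vertex and every edge. For an arbitrarily oriented edge $e=(u,v)$, set

$$
A_{ue}=A_{eu}=H,\qquad A_{ve}=A_{ev}=-H,\qquad H=\begin{pmatrix}1&1\\1&-1\end{pmatrix}.
$$

All other blocks of $A$ are zero, and $b=0$.

In a $Z$-basis, the vector $\ell_i$ of (6) is a positive combination of the columns of $P_i$. Hence $\ell_u^TH\ell_e\le0\le\ell_v^TH\ell_e$. Both numbers belong to $\{\pm1\}$, so $\ell_u\ne\ell_v$. The vectors $\ell_u$ therefore form a proper 4-coloring.

Conversely, take a proper coloring by $\{\pm e_1,\pm e_2\}$. As $\ell_e$ varies, $H\ell_e$ takes all four values $(\pm1,\pm1)$. We can thus choose $\ell_e$ with $\ell_u^TH\ell_e=-1$ and $\ell_v^TH\ell_e=1$. For small $t$, the columns (6) form a $Z$-basis.

**Membership in NP.** In a scalar block, scale the column to $\pm1$. In a planar block, scale the columns to $u_i$ and $\pm JG_iu_i$. Here $J$ is the rotation by $\pi/2$, and $u_i$ is $\pm(1,t_i)$ or $\pm(t_i,1)$ with $1-t_i^2\ge0$. Once the discrete choices are fixed, there are three kinds of conditions:

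- weak inequalities of degree at most two in one variable;
- the nonsingularity conditions $u_i^TG_iu_i\ne0$;
- inequalities $\alpha+\beta t_i+\gamma t_j+\omega t_it_j\le0$.

It suffices to show that a solvable system has a solution in short numbers.

If $\alpha\omega=\beta\gamma$, the last expression is a product of rational affine functions of $t_i$ and of $t_j$. Call a variable *pinned* if it is a root of a nonzero factor of this kind, or of a nonzero polynomial from the first two kinds of conditions. If $\alpha\omega\ne\beta\gamma$ and the inequality is tight, it makes $t_j$ a Möbius function of $t_i$, and we record an *edge* between them. Choose a solution that maximizes the total number of edges and pinned variables.

In a connected component, a spanning tree expresses all variables as rational Möbius functions, of polynomial size, of one variable $t$. If some variable is pinned, or some edge equation is not an identity in $t$, then $t$ satisfies a nonzero equation of degree at most two and polynomial size. All variables of the component are then short.

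Otherwise, vary $t$ while keeping the other components fixed. All conditions remain true until a new edge or pinned variable appears. This happens in both directions, at the latest when some $|t_i|$ reaches $1$. At either endpoint all weak inequalities still hold, so maximality forces some $u_i^TG_iu_i$ to vanish there. Both endpoints are therefore short, and we can move $t$ to a rational number of polynomial size strictly between them.

This move leaves the edges and pinned variables unchanged, so the components can be treated one after another. ∎

## Appendix B. Proofs of Section 4

We first show that every closed route $f$ at $a$ satisfies

$$
f(\xi)>\xi\iff\xi<\varphi(f),\qquad\text{for }\xi\in I_a,\ \xi\ge0. \tag{7}
$$

The implication from right to left follows from the definition of $\varphi$.

For the converse, write $f(\xi)-\xi=q(\xi)/d(\xi)$, where $d>0$ on $I_a$ and $\deg q\le2$. Since $f(I_a)\subset I_a$, we have $q(\min I_a)\ge0\ge q(\max I_a)$. Also $q(\varphi(f))\le0$. If $q(\xi)>0$ for some $\xi\ge\varphi(f)$, then at the four points

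$$
\min I_a<\varphi(f)<\xi<\max I_a
$$

the values of $q$ are $\ge0$, $\le0$, $>0$ and $\le0$. Its third divided difference would be negative, which is impossible for a quadratic. This proves (7).

*Proof of Lemma 4.* Let $y_a\in I_a$ be the right side of (3). We claim that no route to $a$, of any length, gives a value above $y_a$ when started from the number $z$ of its initial state.

Take a shortest counterexample. It has length at least $M$, so it contains a closed subroute $f$, of length between $1$ and $M$, at some state $c$. Let $\xi\in I_c$ be the value on entering this subroute.

- If $\xi\ge z_c$, then $f(\xi)\le\xi$ by (7), and we delete the subroute.
- If $\xi<z_c$, then $f(\xi)\le f(z_c)\le z_c$, and we restart from $z_c$ at the end of the subroute.

By monotonicity, either change gives a shorter counterexample. This proves the claim. In particular, $f(y_{a'})\le y_a$ for every arc $f$ from $a'$ to $a$.

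In each solid block, let $C_i'\subset C_i$ be the sector on which the two state coordinates are at most $y_{(i,1)}$ and $y_{(i,-1)}$. In the other blocks put $C_i'=C_i$. These closed convex cones contain the seeds and are preserved by all couplings of rank two. The definition of $C_i$ gives $C_i'=C_i$, which proves (3). ∎

*Proof of Lemma 5.* Let $\pi_a$ be the largest $\varphi(f)$ over closed routes at $a$ of length at most $M$. It suffices to compute $\pi_a$. Each such $\varphi(f)$ is a root of a rational polynomial of degree at most two and polynomial size. It is therefore short and can be computed from $f$.

We decide whether $\pi_a>\xi$, for rational $\xi\ge0$, as follows. Start with the value $\xi$ at $a$. For $k=1,\dots,M$, extend the routes kept at length $k-1$ by one arc, and keep at each state an extension of largest value. Ignore evaluations at poles. Among the closed routes kept, including the empty one, select $f$ with the largest $f(\xi)$. Answer yes exactly when $\varphi(f)>\xi$.

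A positive answer is clearly correct. Conversely, suppose that $\pi_a>\xi$. Then $\xi\in I_a$, so all values stay in the intervals on which the arcs are increasing. The recursion therefore finds the true maximum of $f(\xi)$ over closed routes of length at most $M$. By (7), this maximum exceeds $\xi$. By (7) again, the selected route has $\varphi(f)>\xi$.

Apply the test at $\xi=0$ to detect whether $\pi_a=0$. If not, bisect starting from an interval $[0,2^{\mathrm{poly}}]$. At every stage we have an interval $[l,u]$ and a route $f$ with

$$
l<\varphi(f)\le\pi_a\le u .
$$

After polynomially many steps, $u-l$ is below the separation bound for the candidate values. Then $\varphi(f)=\pi_a$. ∎

## Appendix C. Proofs of Section 5

*Proof of Lemma 6.* Exchanging the two coordinates maps $Q(t)$ onto $Q(-t)$, which gives the first relation. The other two rest on the following observation.

(∗) *If an octant contains two nonzero orthogonal vectors, one of them spans an edge of the octant.*

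Indeed, their nonnegative coordinate vectors have disjoint supports in a set of three elements.

**The map $\psi$.** The construction imitates a Cardan joint. Consider the orthonormal pairs

$$
u=(0,0,1),\quad v=(\tfrac35,\tfrac45,0),\qquad u'=(1,0,0),\quad v'=(0,\tfrac45,\tfrac35).
$$

Require an octant $K$ to contain the images of $Q(t)$ and $Q(t')$ under the matrices $[u\ v]$ and $[u'\ v']$. By (∗), each of the pairs

$$
\{u+tv,\ v-tu\},\qquad\{u'+t'v',\ v'-t'u'\}
$$

contains an edge vector of $K$. Two edge vectors are parallel or orthogonal. For small $t,t'$, the four cosines between the pairs are close to $0,\frac35,\frac35,\frac{16}{25}$. The only possibility is

$$
0=(u+tv)^T(u'+t'v')=\tfrac35(t+t')+\tfrac{16}{25}tt',
$$

that is, $t'=-\psi(t)$.

Conversely, if this equation holds, complete $u+tv$ and $u'+t'v'$ to an orthogonal basis by a vector close to $(0,1,0)$. Each of $v-tu$ and $v'-t'u'$ is orthogonal to one basis vector and has positive products with the other two. The resulting octant thus contains both quadrants. Composing with negation gives $\psi$.

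**Addition of angles.** Let $E_\pm$ have columns $(\pm1,1,1)$ and $\frac1{15}(\pm1,31,1)$. Require an octant $K$ to contain

$$
\{0\}\times Q(z),\qquad E_+Q(t),\qquad E_-Q(t'),\qquad(\pm2,4,1).
$$

The first set is generated by the orthogonal vectors $f_z=(0,1,z)$ and $e_z=(0,-z,1)$. The first generators of the next two sets are positive multiples of $v_+=(1,X,1)$ and $v_-=(-1,Y,1)$, where

$$
X=\frac{15+31t}{15+t}=\frac{1+\psi(t)}{1-\psi(t)},\qquad Y=\frac{1+\psi(t')}{1-\psi(t')}.
$$

Orthogonal projection along an edge maps an octant into itself. For small $z$, the projections of $(\pm2,4,1)$ along $f_z$ have inner product close to $-3$. Hence $f_z$ does not span an edge, and by (∗) the vector $e_z$ does. The projections of $v_+$ and $v_-$ along $e_z$ must then have a nonnegative inner product, so

$$
\frac{(X+z)(Y+z)}{1+z^2}-1\ge0. \tag{8}
$$

Conversely, assume (8) with $t,t',z$ small. Take as edges $e_z$, the projection of $v_+$ along $e_z$, and a vector orthogonal to both and close to $(-1,1,0)$. This octant contains $e_z$, $f_z$ and $v_+$, and it contains $v_-$ by (8). It is close to the octant $\{x:x_2\ge|x_1|,\ x_3\ge0\}$, whose interior contains $(\pm2,4,1)$ and $(\pm1,31,1)$. It therefore contains the remaining required generators as well.

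Thus the network expresses (8), which is equivalent to $z\ge(1-XY)/(X+Y)$. Since $\arctan X=\pi/4+\arctan\psi(t)$, and likewise for $Y$, this reads

$$
\arctan\psi(t)+\arctan\psi(t')+\arctan z\ge0 .
$$

The graph of $\psi^{-1}$ is expressible, so $\arctan x+\arctan y+\arctan z\ge0$ is expressible. Imposing it also on $(-x,-y,-z)$ gives equality. Negating $z$ gives the third relation. ∎

*Proof of Lemma 7.* Let $r_a(t)=(t+a)/(1-at)$. For $\mathbf a=(a_1,a_2,a_3)$, define the Möbius map

$$
g_{\mathbf a}=r_{a_1}\circ(\psi^{-1}\circ r_{a_2}\circ\psi)\circ(\psi\circ r_{a_3}\circ\psi^{-1}).
$$

By Lemma 6, the relation $t'=g_{\mathbf a}(t)$ is expressible. Fix a rational $\rho\in(0,1)$ such that its network is valid when all five variables lie in $[-\rho,\rho]$.

At $\mathbf a=0$, the three partial derivatives of $g_{\mathbf a}(t)$ are

$$
1+t^2,\qquad(1+\kappa t)^2+t^2,\qquad(1-\kappa t)^2+t^2 .
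$$

They are linearly independent, and the Möbius group has dimension three. By the inverse function theorem, $U=\{g_{\mathbf a}:|a_j|\le\rho\}$ is a neighborhood of the identity in this group. Three quadrants can therefore store an unknown $g\in U$, and we can impose $t'=g(t)$ on any number of pairs in $[-\rho,\rho]$.

For every unknown map, impose that it fixes $t=\rho$. In terms of the value $x=t/(\rho-t)$, it then fixes infinity and is affine. From now on we write everything in terms of values.

Choose a small rational $\delta>0$ such that translation by $\delta$ belongs to $U$. The conditions $h(0)=\delta$ and $h(\delta)=2\delta$ force an unknown map $h$ to be this translation. For a second unknown map $g$, we have

$$
g(0)=y,\quad g(\delta)=h(y)\quad\Longleftrightarrow\quad g(x)\equiv x+y,
$$

$$
g(0)=0,\quad g(\delta)=h(y)\quad\Longleftrightarrow\quad g(x)\equiv x+xy/\delta .
$$

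For small $y$ both maps belong to $U$, and for small $x$ all quantities stay in range. The first line expresses addition. The second, combined with $x+z=g(x)$, expresses $z=xy/\delta$. ∎

*Proof of Theorem 4.* Definition 1 is a system of polynomial conditions of polynomial size, if nonsingularity is written as $P_iR_i=I$ with new unknowns $R_i$. Hence the problem belongs to $\exists\mathbb R$.

It is $\exists\mathbb R$-complete to decide whether integer polynomials of degree at most two have a common zero in the unit ball [17]. Add a slack variable and the equation $\sum_jX_j^2=1$, so that every solution has $|X_j|\le1$. Then homogenize all equations to degree two with a variable $X_0=1$.

Fix a range in which both networks of Lemma 7 are valid, and confine the quadrants storing our variables to it. Choose a rational $\delta_0\in(0,\delta]$ such that this range includes all values in $[-\delta_0,\delta_0]$.

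Let $2^L$ bound the sum of the absolute coefficients of each equation. Starting from the constant $\delta_0$, use $L$ relations of the form $y+y=y'$ to obtain $x_0=\delta_02^{-L}$. Introduce values $x_j$ representing $x_0X_j$. Evaluate each homogeneous equation from the products $x_jx_k/\delta$ by additions and subtractions, forming the integer coefficients by doubling. Set each result to zero.

A solution $X$ gives a solution of the network, because all values involved are at most $\max\{\delta_0,2^Lx_0^2/\delta\}=\delta_0$ in absolute value. Conversely, any solution of the network gives a solution $X_j=x_j/x_0$ of the equations. The network has polynomial size and consists of copies of finitely many fixed networks. This proves hardness with entries from a fixed finite set.

(a) Describe $\alpha$ by its minimal polynomial and a rational isolating interval. With auxiliary variables for powers and squared slacks, this becomes a solvable quadratic system in which $X_1=\alpha$ in every solution. Apply the same construction, omitting the sphere equation and taking $L$ large enough for one solution to fit in the range. In any $Z$-basis, the parameter of each quadrant is, up to sign, a ratio of two entries of $P$. Hence $\alpha=x_1/x_0$ lies in the field generated by these entries.

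(b) We reduce from one-in-three satisfiability without negations [18]. Put $c=\delta_0/4$. Impose $x^2/\delta=cx/\delta$ on each variable, so that $x\in\{0,c\}$, and impose $x+y+z=c$ on each clause. The network is solvable exactly when the formula is satisfiable.

A clause together with the conditions on its three variables is a copy of one fixed network, and the orthonormal bases of its blocks range over a compact set. Hence, for every $\eta>0$, there is $\varepsilon_0>0$ such that any bases violating its inequalities by at most $\varepsilon_0$ are within $\eta$ of an exact solution.

Choose $\eta$ so small that no basis is within $\eta$ of both a basis representing $0$ and a basis representing $c$. If all violations in the whole instance are at most $\varepsilon_0$, each variable then rounds to the same value in all its clauses. The rounded assignment satisfies every clause. ∎
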